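# Counting the events needed for epistemic irrelevance with choice functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The irrelevant natural extension of a coherent choice function uses one assessment for every non-empty event about the irrelevant variable, whereas for sets of desirable gambles the single values suffice. We determine which events are needed, on finite possibility spaces. Every coherent choice function has an *irrelevance number* $h\in\{0,1,\dots,\infty\}$: a family of events yields the irrelevant natural extension exactly when it contains all the non-empty events with at most $h$ elements. An intersection of $r$ binary models has $h\le r$ or $h=\infty$, and a non-binary natural extension of a finite assessment always has $h=\infty$. For finite intersections of binary models, and for models given by a closed semialgebraic family of credal sets, we characterise the finiteness of $h$ by a condition on two-valued variables. For E-admissibility with respect to a closed semialgebraic set $M$, the number $h$ is finite if and only if every line meets $M$ in a finite set or a segment.

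*Keywords:* Choice functions, epistemic irrelevance, natural extension, E-admissibility, non-convex sets of probabilities, semialgebraic sets.

## 1. Introduction

Suppose that a subject has a belief model about a variable $Y$, and wants to keep it whatever she learns about a variable $X$ with $m$ possible values. There are $2^m-1$ things she may learn, one for each non-empty set of values. For which of them must she make this commitment, before coherence makes the remaining ones for her?

For sets of desirable gambles, the setting of de Cooman and Miranda [8], the $m$ single values are enough: if $\mathbb I_{\{x\}}f$ is desirable for each $x$ in an event $E$, then so is the sum $\mathbb I_Ef$. Van Camp and Miranda [14] carried the irrelevant natural extension over to choice functions, and their construction uses all events. The addition argument is not available there. A choice model may only say that *some* gamble in a set is desirable, and that gamble can change with $x$. This leaves open whether a few more events would do, or whether exponentially many are indispensable.

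We show that the answer depends on a single number $h(K)$ attached to the model $K$ for $Y$. The events with at most $h(K)$ elements imply all the others, and none of them can be left out. We then study this number.

- It is at most one exactly for the binary models. For every non-binary natural extension of a finite assessment it is infinite, so that all $2^m-1$ events are needed.
- An intersection of $r$ binary models has either $h(K)\le r$ or $h(K)=\infty$, and the bound $r$ is attained.
- For such intersections, and for models given by closed semialgebraic families of credal sets, $h(K)$ is finite exactly when $K$ has a property that we call *persistence*. Persistence is necessary for every coherent model, but not sufficient in general.
- For E-admissibility with respect to a closed semialgebraic set of mass functions, the criterion is geometric: every line must meet the set in a finite set or a segment.

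The distinction between conditioning on values and on events is not new. The closest work we know is that of De Bock [5], who defines epistemic independence relative to arbitrary families of conditioning events, and compares values with events for binary models on infinite spaces. For choice functions, Van Camp, Blackwell and Konek [13] obtain the independent natural extension, and De Bock and de Cooman [7] study a different notion of irrelevance, due to Seidenfeld. The tension between independence and convexity is discussed in [4, 12]. To our knowledge, it has not been asked which events a non-binary model needs. Two of our tools come from combinatorics: the argument of Alon and Füredi [1] on covering the cube by hyperplanes, and the partition theorem of Horn [10] and Edmonds [9].

Section 2 recalls the framework, and Section 3 introduces the irrelevance number and persistence. Section 4 treats finite intersections of binary models, and Section 5 families of credal sets. Section 6 lists what remains open. The proofs are in the Appendix.

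## 2. Sets of desirable gamble sets & irrelevant natural extension

### 2.1. Coherent models

All possibility spaces are finite and non-empty, and $[m]:=\{1,\dots,m\}$. A *gamble* is a real-valued function on a possibility space, and $\mathcal L_{>0}$ is the set of non-negative, non-zero gambles. A set of desirable gambles $D$ is *coherent* if $0\notin D$, $\mathcal L_{>0}\subseteq D$, and $D$ is closed under addition and under multiplication by positive reals.

A choice function is equivalent to a *set of desirable gamble sets* $K$, which collects the finite sets of gambles that are judged to contain a desirable one. The models
$$K_D:=\{A\text{ finite}: A\cap D\neq\emptyset\}$$
are called *binary*, and $K_{\mathcal L_{>0}}$ is the *vacuous* model. We use the coherence axioms of De Bock and de Cooman only through the following result.

**Theorem 1** ([6, Proposition 6, Theorems 7 and 8]). *A set of desirable gamble sets $K$ is coherent if and only if it is the intersection of a non-empty family of models $K_D$ with $D$ coherent. In that case $K=\bigcap\{K_D:D\in\mathbf D(K)\}$, where $\mathbf D(K):=\{D\text{ coherent}:K\subseteq K_D\}$.*

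A collection $\mathcal A$ of finite gamble sets is a *consistent assessment* if some coherent model includes it. The smallest such model is its *natural extension* $\mathrm{cl}(\mathcal A)$. A coherent $D$ belongs to $\mathbf D(\mathrm{cl}(\mathcal A))$ exactly when it meets every member of $\mathcal A$.

### 2.2. Irrelevance for a family of events

Let $X$ and $Y$ take values in $\mathcal X$ and $\mathcal Y$, let $d:=|\mathcal Y|$, and let $K$ be a coherent model on $\mathcal Y$. For a family $\mathcal E$ of non-empty subsets of $\mathcal X$, define the model
$$\mathrm{ext}_{\mathcal E}(K):=\mathrm{cl}(\{\mathbb I_EA:A\in K,\ E\in\mathcal E\})$$
on $\mathcal X\times\mathcal Y$, where $\mathbb I_EA:=\{\mathbb I_Ef:f\in A\}$. By [14, Theorem 15], this assessment is consistent, and the family of all non-empty events gives the *irrelevant natural extension* $\mathrm{ext}^{\mathrm{irr}}(K)$. This is the smallest coherent joint model whose $Y$-marginal is $K$ conditional on every non-empty $E\subseteq\mathcal X$.

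We call an element $t$ of $\mathcal L_{>0}(\mathcal X)$ a *weight*. For a coherent $D$ on $\mathcal X\times\mathcal Y$, the coherent set
$$D[t]:=\{f\in\mathbb R^{\mathcal Y}:tf\in D\},\qquad\text{with }(tf)(x,y):=t(x)f(y),$$
describes the beliefs about $Y$ after an observation whose likelihood is proportional to $t$. We say that $t$ *passes* for $D$ if $D[t]\in\mathbf D(K)$, and that it *fails* otherwise. We identify a non-empty event with its indicator. Then
$$D\in\mathbf D(\mathrm{ext}_{\mathcal E}(K))\iff\text{every }E\in\mathcal E\text{ passes for }D.\tag{1}$$

**Example 1** (running example). We take the coin of [14], which has two identical sides of unknown type. Here $\mathcal Y=\{\mathrm H,\mathrm T\}$, and gambles are written as $(f(\mathrm H),f(\mathrm T))$. The model is $K_{\mathrm{coin}}=K_{D_{\mathrm H}}\cap K_{D_{\mathrm T}}$, with $D_y:=\{f:f(y)>0\}\cup\mathcal L_{>0}$. It contains $A_0:=\{(1,-1),(-1,1)\}$.

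Let $X$ select one of two equally likely envelopes, holding a two-headed and a two-tailed coin:
$$D:=\{g:g(1,\mathrm H)+g(2,\mathrm T)>0\}\cup\mathcal L_{>0}.$$
Then $D[\{1\}]=D_{\mathrm H}$ and $D[\{2\}]=D_{\mathrm T}$, so both values pass. But $D[\{1,2\}]$ does not meet $A_0$, so their union fails. ⧫

## 3. The irrelevance number

### 3.1. The events that are needed

The example suggests looking at the situations in which only the sure event fails.

**Definition 1** (Irrelevance number). An integer $m\ge1$ is *critical* for a coherent $K$ if there is a coherent $D$ on $[m]\times\mathcal Y$ for which every non-empty proper subset of $[m]$ passes and $[m]$ fails. The *irrelevance number* $h(K)$ is the supremum of the critical integers, or $0$ if there are none.

**Theorem 2.** *Let $K$ be coherent, and let $\mathcal E$ be a family of non-empty subsets of a finite set $\mathcal X$. Then $\mathrm{ext}_{\mathcal E}(K)=\mathrm{ext}^{\mathrm{irr}}(K)$ if and only if $\mathcal E$ contains every non-empty event with at most $h(K)$ elements. Moreover, if such an event $E$ is missing from $\mathcal E$, then $\mathbb I_EA\notin\mathrm{ext}_{\mathcal E}(K)$ for some $A$ in $K$.*

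So there is a unique smallest generating family. Its size is polynomial in $|\mathcal X|$ if $h(K)$ is finite, and equal to $2^{|\mathcal X|}-1$ otherwise. The situation familiar from sets of desirable gambles is the bottom of this scale.

**Proposition 3.** *A coherent $K$ has $h(K)=0$ if and only if it is vacuous, and $h(K)\le1$ if and only if it is binary.*

### 3.2. Persistence

Whether $h(K)$ is finite concerns spaces $\mathcal X$ of every size. We shall compare it with a condition on a two-valued $X$, whose weights we write as pairs.

**Definition 2** (Persistence). A coherent $K$ is *persistent* if the following holds for every coherent $D$ on $\{1,2\}\times\mathcal Y$. If $(0,1)$ passes, and $(1,s)$ passes for all $s$ in some interval $[0,\varepsilon]$ with $\varepsilon>0$, then $(1,s)$ passes for all $s\ge0$.

In words: if the model for $Y$ survives learning either value, and survives all sufficiently strong evidence for the first, then it survives evidence of any strength.

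**Proposition 4.** *If a coherent $K$ is not persistent, then $h(K)=\infty$.*

## 4. Finite intersections of binary models

For finitely many binary models the converse holds, with a sharp bound. The sets of desirable gambles below need satisfy no continuity condition.

**Theorem 5.** *Let $K=K_{D_1}\cap\dots\cap K_{D_r}$, where $D_1,\dots,D_r$ are coherent. If $K$ is persistent then $h(K)\le r$, and otherwise $h(K)=\infty$.*

In particular, if some event with $r+1$ elements is needed, then every event is needed, on every space $\mathcal X$. For the models obtained from finitely many statements, only the extremes occur.

**Theorem 6.** *If $K$ is the natural extension of a finite consistent assessment and is not binary, then $h(K)=\infty$.*

*Running example.* The model $\mathrm{cl}(\{A_0\})$ says only that the coin is biased one way or the other. It is the intersection of two binary models, neither of which includes the other, so it is not binary. By Theorem 6 it needs every event. We shall see that the more informative model $K_{\mathrm{coin}}$ needs only the values and the pairs of values. ⧫

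## 5. Models determined by credal sets

Let $\Sigma$ be the simplex of mass functions on $\mathcal Y$. A *credal set* is a non-empty compact convex $C\subseteq\Sigma$, and it determines the coherent set
$$D_C:=\{f:p\cdot f>0\text{ for all }p\in C\}\cup\mathcal L_{>0}.$$
In this section, $\mathcal C$ is a non-empty family of credal sets that is closed, and hence compact, in the Hausdorff metric. We put
$$K_{\mathcal C}:=\bigcap_{C\in\mathcal C}K_{D_C}\qquad\text{and}\qquad M:=\bigcup\mathcal C.$$
Apart from the inclusion of all of $\mathcal L_{>0}$, these are the strongly Archimedean models; see [7, Theorem 1].

### 5.1. Sums of vectors in a cone

By a *cone* we mean a set $Z\subseteq\mathbb R^N_{\ge0}$ that contains $0$ and is closed under multiplication by positive reals. It need not be convex. For $S\subseteq\Sigma$ we let $\mathrm{cone}(S):=\{\lambda p:\lambda\ge0,\ p\in S\}$. With $\mathcal C$ we associate the closed cones
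$$Z_n:=\bigcup_{C\in\mathcal C}\mathrm{cone}(C)^n\subseteq\mathbb R^{dn}_{\ge0},\qquad n\ge1.$$

For vectors $v_1,\dots,v_m$ and $E\subseteq[m]$, write $v_E:=\sum_{x\in E}v_x$. We call $m\ge2$ *critical* for a cone $Z$ if there are $v_1,\dots,v_m$ such that $v_E\in Z$ for all $E\subsetneq[m]$ and $v_{[m]}\notin Z$. We call $Z$ *persistent* if, for all $u,w\in Z$ such that $u+sw\in Z$ for all small $s>0$, we have $u+sw\in Z$ for all $s>0$.

**Proposition 7.** *An integer $m\ge2$ is critical for $K_{\mathcal C}$ if and only if it is critical for some $Z_n$. The model $K_{\mathcal C}$ is persistent if and only if every $Z_n$ is.*

A cone $Z\subseteq\mathbb R^N_{\ge0}$ has *complexity at most* $\delta$, where $\delta\ge1$ is an integer, if there are polynomials whose degrees add up to at most $\delta$ and whose signs at any $v\in\mathbb R^N_{\ge0}$ determine whether $v\in Z$. The cones of finite complexity are the *semialgebraic* ones. The next result is the geometric core of this section.

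**Theorem 8.** *If $Z\subseteq\mathbb R^N_{\ge0}$ is a persistent cone of complexity at most $\delta$, then no $m>\delta N$ is critical for $Z$.*

### 5.2. Classification

We call $\mathcal C$ *semialgebraic* if its members are the non-empty fibres of a semialgebraic subset of some $\mathbb R^k\times\Sigma$. By the Tarski–Seidenberg theorem, which says that projections of semialgebraic sets are semialgebraic [2], every $Z_n$ is then semialgebraic. We write $\mathrm{aff}(C)$ for the affine hull of $C$.

**Theorem 9.** *For a closed semialgebraic family $\mathcal C$, the following are equivalent:*

(i) *$h(K_{\mathcal C})$ is finite;*

(ii) *$K_{\mathcal C}$ is persistent;*

(iii) *$Z_d$ is persistent, and*
$$\text{for all }C\in\mathcal C\text{ and }p\in M\cap\mathrm{aff}(C),\text{ some member of }\mathcal C\text{ includes }C\cup\{p\}.\tag{2}$$

*If they hold and $Z_d$ has complexity at most $\delta$, then $h(K_{\mathcal C})\le\delta d^2$.*

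For finitely many credal sets, which need not be semialgebraic, Condition (2) decides the matter alone.

**Proposition 10.** *Let $\mathcal C=\{C_1,\dots,C_r\}$, where no $C_j$ includes another. If $M\cap\mathrm{aff}(C_j)=C_j$ for every $j$, then $h(K_{\mathcal C})\le r$. Otherwise $h(K_{\mathcal C})=\infty$.*

For instance, if $r\ge2$ and one of the $C_j$ has interior points in $\Sigma$, then every event is needed.

### 5.3. E-admissibility

For a non-empty closed $M\subseteq\Sigma$, let $K_M$ be the model of the family $\{\{p\}:p\in M\}$. It corresponds to Levi's E-admissibility [11], without a convexity requirement and with dominated options removed.

**Theorem 11.** *Let $M\subseteq\Sigma$ be closed, with at least two elements.*

(i) *We have $h(K_M)\ge2$, and an integer $m\ge3$ is critical for $K_M$ if and only if it is critical for $\mathrm{cone}(M)$.*

(ii) *If $M$ is semialgebraic, then $h(K_M)$ is finite if and only if every line meets $M$ in a finite set or a segment. In that case $h(K_M)\le\max\{2,\delta d\}$ whenever $\mathrm{cone}(M)$ has complexity at most $\delta$.*

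(iii) *If $M$ is the set of common zeros, within some credal set, of polynomials of degree at most $k\ge1$, then $h(K_M)\le\max\{2,k\}$.*

*Running example.* Identify a mass function with its probability of heads. For $r\ge2$, consider the $r$ biases
$$M_r:=\{0,\tfrac12,\tfrac23,\dots,\tfrac{r-2}{r-1}\}\cup\{1\},$$
so that $M_2=\{0,1\}$ and $K_{M_2}=K_{\mathrm{coin}}$. Take $r$ equally likely envelopes, of which the first holds a two-tailed coin and the others two-headed coins: $v_1=(0,1)$ and $v_2=\dots=v_r=(1,0)$. Every non-empty proper set of envelopes gives a bias in $M_r$, but all of them together give $(r-1)/r\notin M_r$. By Propositions 7 and 10, $h(K_{M_r})=r$.

Hence $h(K_{\mathrm{coin}})=2$, and the bounds of Theorem 5, Proposition 10 and Theorem 11(iii) are attained. In contrast, the set of biases $[0,0.4]\cup[0.6,1]$ has an infinite irrelevance number, by Theorem 11(ii). ⧫

**Example 2** (latent classes). Let $Y$ be a pair of four-valued variables, so that mass functions are $4\times4$ matrices. Let $M^{(k)}$ be the compact set of mixtures of at most $k$ product mass functions. Then
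$$h(K_{M^{(1)}})=2,\qquad h(K_{M^{(2)}})=3,\qquad h(K_{M^{(3)}})=\infty.$$

For $k\le2$, a non-negative matrix is a sum of $k$ non-negative matrices of rank at most one exactly when its rank is at most $k$ [3]. So $M^{(k)}$ is defined by minors of degree $k+1$, and Theorem 11(iii) gives the upper bounds. The lower bound for $k=2$ comes from three diagonal matrix units.

For $k=3$ we use the standard matrix $B$ from [3], with columns
$$c_1=(1,1,0,0),\quad c_2=(1,0,1,0),\quad c_3=(0,1,0,1),\quad c_4=(0,0,1,1).$$
It has eight ones, and a non-negative rank-one summand covers at most two of them, so $B\notin\mathrm{cone}(M^{(3)})$. Let $u:=[c_1,c_2,c_3,c_1+c_2+c_3]$ and $w:=[0,0,0,c_4]$. Since $c_4=c_2+c_3-c_1$, the cone contains $u+sw$ for $0\le s\le1$, and it contains $w$. If it were persistent, then dividing the last column of $u+sw$ by $s$ and letting $s\to\infty$ would put $B$ in it. Propositions 7 and 4 now give $h=\infty$. ⧫

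**Example 3** (the order of the bound $\delta d$). Let $\mathcal Y=\{0,\dots,d-1\}$ with $d\ge2$, and let $k\ge1$. Let $M$ consist of the face $\{p\in\Sigma:p(0)=0\}$ and the normalisations of the vectors $(1,a)$ with $a\in\{0,\dots,k\}^{d-1}\setminus\{(k,\dots,k)\}$. Every line meets $M$ in a finite set or a segment. The polynomials
$$v(0),\qquad\sum_{y\ge1}\prod_{j=0}^k\bigl(v(y)-jv(0)\bigr)^2,\qquad k(d-1)v(0)-\sum_{y\ge1}v(y)$$
show that $\mathrm{cone}(M)$ has complexity at most $\delta=2k+4$. The unit vector at $0$, together with $k$ copies of every other unit vector, shows that $h(K_M)\ge k(d-1)+1$. So the bound in Theorem 11(ii) cannot be improved by more than a constant factor. ⧫

**Example 4** (persistence alone is not enough). For a coin, let $M$ consist of $1$ and the biases $j/(j+1)$, where $j$ runs over the positive integers that are not squares. This set is closed. The vector $(k^2+1,1)$ and $2k$ copies of $(1,0)$ show that $2k+1$ is critical for every $k\ge1$, so $h(K_M)=\infty$.

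Yet every $Z_n$ is persistent. Let $u,w\in Z_n$ be non-zero, with entries that are multiples of $p\in M$ and of $q\in M$, respectively. If $p=q$, then $u+sw\in Z_n$ for all $s>0$. If $p\neq q$ and $u+sw\in Z_n$ for all small $s$, then adding up the entries produces a non-degenerate segment in the countable set $M$, which is impossible. ⧫

## 6. Discussion and conclusions

On finite spaces, the choice between values and events makes no difference to the irrelevant natural extension of a binary model. For choice functions these are the two ends of a scale on which every level is occupied. What places a model on this scale is its geometry. An unknown product distribution needs only values and pairs of values, while the single statement that a coin is biased needs every event.

One half of Theorem 2 carries over to larger constructions. Any coherent joint model that contains the sets $\mathbb I_EA$ with $A\in K$ and $|E|\le h(K)$ contains them for all $E$. The same reduction therefore applies to the irrelevance assessments behind the independent natural extension [13], and to those in credal networks. The other half need not carry over: additional assessments, such as a marginal model for $X$, may make more events redundant. We have not determined which.

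Our classification also leaves out the non-Archimedean models that are not finite intersections of binary ones. Theorem 2 and Propositions 3 and 4 apply to them, and Example 4 shows that any converse of Proposition 4 needs some regularity. We do not know whether persistence implies a finite irrelevance number for the natural extension of every semialgebraic family of gamble sets of bounded size.

## Appendix A. Proofs

For a gamble $g$ on $\mathcal X\times\mathcal Y$ we write $g_x:=g(x,\cdot)$. We use without mention that $D[\lambda t]=D[t]$ for $\lambda>0$, and that $\mathbf D(K)$ contains every coherent superset of any of its members.

**Lemma 12.** *Let $D$ be coherent on $\mathcal X\times\mathcal Y$, and let $t_1,\dots,t_k$ be weights on $\mathcal X$. Then the* pull-back *$D':=\{g:\sum_it_ig_i\in D\}$ is coherent on $[k]\times\mathcal Y$, and $D'[s]=D[\sum_is(i)t_i]$ for every weight $s$ on $[k]$.*

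*Proof.* The map $g\mapsto\sum_it_ig_i$ is linear, sends $\mathcal L_{>0}$ into $\mathcal L_{>0}$, and sends $sf$ to $(\sum_is(i)t_i)f$. □

**Lemma 13.** *Let $v_1,\dots,v_m$ be vectors in a finite-dimensional real linear space.*

(i) *Let $F$ be a polynomial of degree at most $m$, and let $\tilde F$ be the symmetric $m$-linear form associated with its homogeneous part of degree $m$. Then*
$$\sum_{E\subseteq[m]}(-1)^{m-|E|}F(v_E)=m!\,\tilde F(v_1,\dots,v_m).$$
*In particular, if $\deg F<m$ and $F(v_E)=0$ for all $E\subsetneq[m]$, then $F(v_{[m]})=0$.*

(ii) *If $1\le r<m$ and a union of $r$ linear subspaces contains $v_E$ for all non-empty $E\subsetneq[m]$, then it contains $v_{[m]}$.*

*Proof.* For (i), expand $F(\sum_xt_xv_x)$ into monomials in $t$. The alternating sum over $t\in\{0,1\}^m$ annihilates every monomial that misses a variable. What remains is the coefficient of $t_1\cdots t_m$, which is $m!\,\tilde F(v_1,\dots,v_m)$.

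Statement (ii) is the argument of [1]. If it were false, choose for each subspace a linear functional that vanishes on it but not at $v_{[m]}$. Their product contradicts (i). □

*Proof of Theorem 2.* If $m\ge2$ is critical, then so is $m-1$: pull a witness back along the events $\{1\},\dots,\{m-2\},\{m-1,m\}$. So the critical integers are exactly the positive integers $m\le h(K)$.

Suppose that $\mathcal E$ contains all the non-empty events with at most $h(K)$ elements, and that every member of $\mathcal E$ passes for $D$. Assume that some event fails, and let $E$ be a minimal one. Pulling $D$ back along the singletons of $E$ shows that $|E|$ is critical. Then $E\in\mathcal E$, a contradiction. So all events pass, and Equation (1) and Theorem 1 give $\mathrm{ext}_{\mathcal E}(K)=\mathrm{ext}^{\mathrm{irr}}(K)$.

Conversely, let $E\notin\mathcal E$ with $1\le|E|\le h(K)$. Take a coherent $D_0$ on $E\times\mathcal Y$ for which $E$ is the only failing event, and take any $D_*\in\mathbf D(K)$. Let
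$$D:=\Bigl\{g:\sum_{x\notin E}g_x\in D_*\Bigr\}\cup\bigl\{g:g_x=0\text{ for all }x\notin E,\text{ and }g|_{E\times\mathcal Y}\in D_0\bigr\}.$$
Both parts exclude $0$ and are closed under addition and positive multiples. The sum of a gamble from each part lies in the first, and every gamble in $\mathcal L_{>0}$ lies in one of the parts. So $D$ is coherent.

For non-empty events $F$, we have $D[F]=D_0[F]$ if $F\subseteq E$, and $D[F]=D_*$ otherwise. Hence $E$ is the only event that fails for $D$. By Equation (1), $\mathrm{ext}_{\mathcal E}(K)\subseteq K_D$. Since $E$ fails, there is an $A\in K$ with $\mathbb I_EA\cap D=\emptyset$, and then $\mathbb I_EA\notin\mathrm{ext}_{\mathcal E}(K)$. □

*Proof of Proposition 3.* The integer $1$ is critical exactly when some coherent set lies outside $\mathbf D(K)$. This means that $\mathcal L_{>0}\notin\mathbf D(K)$, that is, that $K$ is not vacuous.

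If $K=K_{D_*}$, then $\mathbf D(K)$ consists of the coherent supersets of $D_*$. Since $D[\{1,2\}]\supseteq D[\{1\}]\cap D[\{2\}]$, the integer $2$ is not critical, and so $h(K)\le1$.

Conversely, assume that $2$ is not critical, and let $D_1,D_2\in\mathbf D(K)$. The coherent set
$$D:=\{g\neq0:g_1\in D_1\cup\{0\},\ g_2\in D_2\cup\{0\}\}$$
has $D[\{i\}]=D_i$ and $D[\{1,2\}]=D_1\cap D_2$. So $\mathbf D(K)$ is closed under finite intersections. Let $D_*:=\bigcap\mathbf D(K)$. Then $K_{D_*}\subseteq K$ by Theorem 1. If a finite set $A$ misses $D_*$, then it misses a finite intersection of members of $\mathbf D(K)$, whence $A\notin K$. Thus $K=K_{D_*}$. □

*Proof of Proposition 4.* Let $D$ violate Definition 2, and let $s^*>0$ be the infimum of the $s$ for which $(1,s)$ fails. Fix $m\ge3$, and choose a failing $(1,s)$ with $\frac{m-2}{m-1}s<s^*$. Pull $D$ back along
$$t_1=(1,0),\qquad t_2=\dots=t_m=\bigl(0,\tfrac{s}{m-1}\bigr).$$
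A non-empty proper subset of $[m]$ corresponds either to a multiple of $(0,1)$, or to $(1,\frac{js}{m-1})$ with $0\le j\le m-2$. These weights pass. The set $[m]$ corresponds to $(1,s)$, which fails. So every $m\ge3$ is critical. □

*Proof of Theorem 5.* By Proposition 4 we may assume that $K$ is persistent. After removing redundant sets, we may also assume that no $D_j$ includes another. A coherent set belongs to $\mathbf D(K)$ if and only if it includes some $D_j$. Indeed, if it omits an $f_j\in D_j$ for each $j$, then it misses $\{f_1,\dots,f_r\}\in K$. In particular, each $D_j$ is minimal in $\mathbf D(K)$.

Let $m>r$, and let $D$ be a coherent set on $[m]\times\mathcal Y$ for which all non-empty proper events pass. Let $T_j$ be the set of weights $t$ with $D[t]\supseteq D_j$. It is closed under addition and positive multiples.

*Claim: if $u\in T_j$, $w$ passes, and $u+\varepsilon w\in T_j$ for some $\varepsilon>0$, then $u+sw\in T_j$ for all $s\ge0$.*

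To see this, consider the set
$$D':=\{g:ug_1+wg_2\in D\text{ and }g_1\in D_j\cup\{0\}\}$$
on $\{1,2\}\times\mathcal Y$. It is coherent, being the intersection of a pull-back with a convex cone that includes $\mathcal L_{>0}$. It satisfies
$$D'[(0,1)]=D[w]\qquad\text{and}\qquad D'[(1,s)]=D[u+sw]\cap D_j.$$
The last set equals $D_j$ for $0\le s\le\varepsilon$, by the convexity of $T_j$. By persistence it belongs to $\mathbf D(K)$ for all $s\ge0$, and by minimality it then equals $D_j$. This proves the claim.

Let $\mathcal E_j$ be the family of non-empty proper events whose indicator lies in $T_j$, and let $W_j$ be the linear span of these indicators. Every non-empty proper event belongs to some $\mathcal E_j$. By Lemma 13(ii), applied to the unit vectors, $\mathbb I_{[m]}\in W_j$ for some $j$. Fix this $j$, and note that $\mathcal E_j\neq\emptyset$.

Let $U$ be the interior in $W_j$ of the convex set $T_j\cap W_j$. It contains $\sum_{E\in\mathcal E_j}\mathbb I_E$, because this is a combination with strictly positive coefficients of elements that span $W_j$.

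Now consider any $u\in U$ and $E\in\mathcal E_j$, and put $w:=\mathbb I_{[m]}-\mathbb I_E$. This weight passes and lies in $W_j$, so $u+\varepsilon w\in T_j$ for small $\varepsilon>0$. By the claim, $u+2w\in T_j\cap W_j$. Hence $u+w$, the midpoint of $u\in U$ and $u+2w$, lies in $U$.

Start from $\sum_{E\in\mathcal E_j}\mathbb I_E$, and add in this way the indicator of the complement of each $E\in\mathcal E_j$. We find that $|\mathcal E_j|\,\mathbb I_{[m]}\in U$. So $[m]$ passes, and $m$ is not critical. □

*Proof of Theorem 6.* Let the assessment be $\{A_1,\dots,A_k\}$. A coherent set lies in $\mathbf D(K)$ exactly when it contains some $f_1\in A_1,\dots,f_k\in A_k$. It then includes the set of non-trivial non-negative combinations of $f_1,\dots,f_k$ and the indicators of the singletons, which itself lies in $\mathbf D(K)$. There are finitely many such sets. Hence every member of $\mathbf D(K)$ includes a minimal member, and the minimal members are finitely generated. As $K$ is not binary, there are two distinct minimal members $D_1$ and $D_2$. Fix $f_*\in D_1\setminus D_2$.

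The convex hull of the generators of $D_i$ avoids $0$, so there is a linear functional $p_i$ that is strictly positive on $D_i$. The convex cone $D_2\cup\{0\}$ is finitely generated, hence closed, and does not contain $f_*$. So some linear functional is non-negative on $D_2$ and negative at $f_*$. Adding a small positive multiple of $p_2$ to it gives a functional $q$ that is strictly positive on $D_2$ and has $q(f_*)<0$.

The set
$$D:=\{g:g_1\in D_1\cup\{0\}\text{ and }p_1(g_1)+q(g_2)>0\}$$
is coherent, because $p_1$ and $q$ are strictly positive on $\mathcal L_{>0}$. We have $D[(0,1)]\supseteq D_2$ and
$$D[(1,s)]=\{f\in D_1:p_1(f)+sq(f)>0\}.$$
For all small $s\ge0$ this set contains the generators of $D_1$, so it equals $D_1$. For large $s$ it omits $f_*$, and then $(1,s)$ fails by the minimality of $D_1$. So $K$ is not persistent, and Proposition 4 applies. □

For a coherent $D$, let $\mathcal M(D)$ be the set of mass functions $p$ with $p\cdot f\ge0$ for all $f\in D$. It is standard [15, Chapter 3] that this is a credal set, and that
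$$\min_{p\in\mathcal M(D)}p\cdot f=\sup\{\alpha\in\mathbb R:f-\alpha\in D\}\quad\text{for every gamble }f.\tag{3}$$
We also note a consequence of the compactness of $\mathcal C$. The sets $\{C\in\mathcal C:p\in C\}$ are closed, so a subset of $\Sigma$ is included in a member of $\mathcal C$ as soon as each of its finite subsets is.

**Lemma 14.** *A coherent $D$ on $\mathcal Y$ belongs to $\mathbf D(K_{\mathcal C})$ if and only if $\mathcal M(D)\subseteq C$ for some $C\in\mathcal C$.*

*Proof.* If $\mathcal M(D)\subseteq C$, then $D_C\subseteq D$ by Equation (3), so $D\in\mathbf D(K_{\mathcal C})$.

Suppose that there is no such $C$. For each $C\in\mathcal C$, separation gives a gamble $f_C$ whose expectation is strictly positive on $C$ and negative at some point of $\mathcal M(D)$. Then $f_C\notin D$. The open sets $\{C'\in\mathcal C:\min_{p\in C'}p\cdot f_C>0\}$ cover $\mathcal C$. The gambles corresponding to a finite subcover form a member of $K_{\mathcal C}$ that misses $D$. □

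In the next lemma, passing refers to $K_{\mathcal C}$. The entries of $v\in(\mathbb R^{\mathcal Y})^n$ are $v^1,\dots,v^n$, and $v_t:=\sum_xt(x)v_x$.

**Lemma 15.**

(i) *For any non-zero $v_1,\dots,v_m\in(\mathbb R^{\mathcal Y}_{\ge0})^n$, there is a coherent $D$ on $[m]\times\mathcal Y$ for which a weight $t$ passes if and only if $v_t\in Z_n$.*

(ii) *If $[m]$ fails for a coherent $D$ on $[m]\times\mathcal Y$, then there are $n\ge1$ and $v_1,\dots,v_m\in(\mathbb R^{\mathcal Y}_{\ge0})^n$ such that $v_{[m]}\notin Z_n$, while $v_t\in Z_n$ for every weight $t$ that passes.*

*Proof.* For (i), let $P^i(g):=\sum_xv_x^i\cdot g_x$, and define the coherent set
$$D:=\{g:P^i(g)\ge0\text{ for all }i,\text{ and }P^i(g)>0\text{ for some }i\}\cup\mathcal L_{>0}.$$
Consider a weight $t$. Then $v_t\neq0$ and $P^i(tf)=v_t^i\cdot f$. Let $H$ be the convex hull of the normalisations of the non-zero entries of $v_t$. Clearly $H\subseteq\mathcal M(D[t])$. Conversely, any $p\in\Sigma\setminus H$ gives negative expectation to some gamble whose expectation is strictly positive on $H$, and this gamble lies in $D[t]$. So $\mathcal M(D[t])=H$, and Lemma 14 gives the result.

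For (ii), Lemma 14 and compactness provide $p^1,\dots,p^n\in\mathcal M(D[[m]])$ that lie in no common member of $\mathcal C$. By Equation (3), $\mathcal M(D[[m]])$ has the same lower envelope as the credal set of $Y$-marginals of $\mathcal M(D)$, so these two sets coincide. Choose $P^i\in\mathcal M(D)$ with $Y$-marginal $p^i$, and put $v_x^i:=P^i(x,\cdot)$. Then $v_{[m]}=(p^1,\dots,p^n)\notin Z_n$.

For any weight $t$ and any $f\in D[t]$, we have $v_t^i\cdot f=P^i\cdot(tf)\ge0$. So all the entries of $v_t$ lie in $\mathrm{cone}(\mathcal M(D[t]))$. If $t$ passes, Lemma 14 gives $v_t\in Z_n$. □

*Proof of Proposition 7.* Vectors witnessing that $m\ge2$ is critical for $Z_n$ lie in $Z_n$. They are non-zero, since otherwise $v_{[m]}$ would equal the sum over a proper subset. So the first statement follows from the two parts of Lemma 15.

Vectors $u,w$ that violate the persistence of $Z_n$ are non-zero too, and Lemma 15(i) turns them into a violation of Definition 2. Conversely, let $D$ violate Definition 2, with $(1,s_0)$ failing. Pull $D$ back along $(1,0)$ and $(0,s_0)$, and apply Lemma 15(ii). This gives $v_1,v_2\in Z_n$ such that $v_1+sv_2\in Z_n$ for all small $s>0$, while $v_1+v_2\notin Z_n$. □

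*Proof of Theorem 8.* Let $m>\delta N$, and suppose that $v_E\in Z$ for all $E\subsetneq[m]$. We show that $v_{[m]}\in Z$. For $S\subseteq[m]$, let $\mathrm{rk}(S)$ be the dimension of the span of $\{v_x:x\in S\}$. We use the theorem of Horn [10] and Edmonds [9]: an index set can be partitioned into $\delta$ (possibly empty) sets that index linearly independent vectors if and only if each of its subsets $S$ satisfies $|S|\le\delta\,\mathrm{rk}(S)$.

Let $T\subseteq[m]$ be minimal with $|T|>\delta\,\mathrm{rk}(T)$. Such a set exists because $[m]$ satisfies this inequality, and it is non-empty. Let $W$ be the span of $\{v_x:x\in T\}$, and fix $x_0\in T$. By minimality, $T\setminus\{x_0\}$ can be partitioned into independent sets $B_1,\dots,B_\delta$. Their sizes are at most $\dim W$ and add up to $|T|-1\ge\delta\dim W$. So each of them indexes a basis of $W$.

Let $F_1,\dots,F_k$ be polynomials that describe $Z$, with degrees adding up to at most $\delta$. Put $u:=v_{[m]\setminus T}$. Let $G$ be the product of those polynomials $z\mapsto F_i(u+z)$ on $W$ that are not identically zero, the empty product being $1$. Then $G$ is a non-zero polynomial of some degree $e\le\delta$.

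We claim that $G(v_S)\neq0$ for some $S\subseteq T\setminus\{x_0\}$. If $e=0$, take $S=\emptyset$. Otherwise, the symmetric $e$-linear form $\tilde G$ associated with the leading part of $G$ is non-zero. Since every $B_i$ indexes a basis, there are $x_1\in B_1,\dots,x_e\in B_e$ with $\tilde G(v_{x_1},\dots,v_{x_e})\neq0$. These indices are distinct, so Lemma 13(i) yields a suitable $S\subseteq\{x_1,\dots,x_e\}$.

Let $E:=([m]\setminus T)\cup S$, which is a proper subset of $[m]$ because it misses $x_0$. Then $v_E=u+v_S\in Z$. Each $F_i$ either vanishes on all of $u+W$ or is non-zero at $v_E$. So all the $F_i$ have constant sign on a neighbourhood of $v_E$ in $u+W$. The vector $w:=v_{[m]\setminus E}=v_{T\setminus S}$ is non-negative and lies in $W$. Therefore $v_E+sw\in Z$ for all small $s>0$.

If $E=\emptyset$, this says that a positive multiple of $v_{[m]}$ lies in the cone $Z$, and we are done. Otherwise $w\in Z$, and persistence gives $v_{[m]}=v_E+w\in Z$. □

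*Proof of Theorem 9.* That (i) implies (ii) is Proposition 4.

Assume (ii). By Proposition 7, every $Z_n$ is persistent, so it remains to prove Condition (2). This step does not use that $\mathcal C$ is semialgebraic. Let $C\in\mathcal C$ and $p\in M\cap\mathrm{aff}(C)$. Consider any $p^1,\dots,p^k\in C$ whose affine hull is $\mathrm{aff}(C)$, and let $u:=\sum_ip^i$. For small $s\ge0$, the vector $u+sp$ is a non-negative combination of the $p^i$, so
$$(p^1,\dots,p^k,u)+s(0,\dots,0,p)\in Z_{k+1}.$$
Since $(0,\dots,0,p)\in Z_{k+1}$, persistence extends this to all $s>0$. The cone $Z_{k+1}$ is closed, and invariant under rescaling a single entry. Dividing the last entry by $s$ and letting $s\to\infty$ gives $(p^1,\dots,p^k,p)\in Z_{k+1}$. So every finite subset of $C\cup\{p\}$ is included in a member of $\mathcal C$, and Condition (2) follows by compactness.

Assume (iii). We first show that an $n$-tuple lies in $Z_n$ whenever every $d$-tuple formed from its entries, with repetitions allowed, lies in $Z_d$. This is clear for the zero tuple. Otherwise, choose among the entries a basis of their span. It has at most $d$ elements, so it lies in $\mathrm{cone}(C)$ for some $C\in\mathcal C$. The normalisation of any other non-zero entry lies in $M$ and in the linear span of $C$, and hence in $M\cap\mathrm{aff}(C)$. Applying Condition (2) once for each of these entries, we obtain a member of $\mathcal C$ whose cone contains them all.

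Now let $m\ge2$ be critical for $K_{\mathcal C}$, and hence for some $Z_n$, with witnesses $v_1,\dots,v_m$. Some $d$-tuple of entries of $v_{[m]}$ lies outside $Z_d$. Keeping only the corresponding entries of each $v_x$ shows that $m$ is critical for $Z_d$. By Theorem 8, $m\le\delta d^2$. This proves (i) and the bound. □

*Proof of Proposition 10.* If $h(K_{\mathcal C})$ is finite, then Condition (2) holds, by the previous proof. As no $C_j$ includes another, this gives $M\cap\mathrm{aff}(C_j)=C_j$ for all $j$.

Conversely, assume these equalities. Let $L_j$ be the linear span of $C_j$, so that $\mathrm{cone}(M)\cap L_j=\mathrm{cone}(C_j)$. Let $m>r$, and suppose that $v_E\in Z_n$ for all $E\subsetneq[m]$. Apply Lemma 13(ii) to those subspaces $L_j^n$ for which $\mathrm{cone}(C_j)^n$ contains $v_E$ for some non-empty proper $E$. We obtain an index $j$ and a non-empty proper $E$ with
$$v_E\in\mathrm{cone}(C_j)^n\qquad\text{and}\qquad v_{[m]}\in L_j^n.$$
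The entries of $v_{[m]\setminus E}=v_{[m]}-v_E$ then lie in $L_j\cap\mathrm{cone}(M)=\mathrm{cone}(C_j)$. By convexity, $v_{[m]}\in\mathrm{cone}(C_j)^n\subseteq Z_n$. So $m$ is critical for no $Z_n$, and Proposition 7 gives $h(K_{\mathcal C})\le r$. □

*Proof of Theorem 11.* Here $Z_n$ consists of the $d\times n$ matrices of rank at most one whose columns lie in $Z_1=\mathrm{cone}(M)$.

For (i), take distinct $p,q\in M$. The tuples $(p,0)$ and $(0,q)$ show that $2$ is critical for $Z_2$, so $h(K_M)\ge2$. Next, let $m\ge3$ be critical for $Z_n$. The $2\times2$ minors have degree $2<m$, so by Lemma 13(i) the total sum has rank at most one. One of its columns must therefore lie outside $Z_1$, and that column shows that $m$ is critical for $Z_1$. Proposition 7 completes the proof of (i).

For (ii), suppose that every line meets $M$ in a finite set or a segment. Let $u,w\in Z_1$ be such that $u+sw\in Z_1$ for all small $s>0$. If they are linearly dependent, then $u+sw\in Z_1$ for all $s>0$. If not, the line through their normalisations meets $M$ in an infinite set, and hence in a segment. This segment contains both normalisations, so again $u+sw\in Z_1$ for all $s>0$. Thus $Z_1$ is persistent, and (i) and Theorem 8 give $h(K_M)\le\max\{2,\delta d\}$.

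Conversely, suppose that some line meets $M$ in an infinite set that is not a segment. This intersection is compact and semialgebraic, so it is a finite union of points and closed segments. It therefore has a non-degenerate component and a point $w$ outside that component. Let $u$ be the endpoint of the component that is farthest from $w$. Then $u+sw\in Z_1$ for all small $s>0$, but not for all $s>0$. By Propositions 7 and 4, $h(K_M)=\infty$.

For (iii), let $C$ be the credal set. Make the polynomials homogeneous of degree $k$ by means of the linear form $\sum_yv(y)$. Then $\mathrm{cone}(M)$ is the set of their common zeros in $\mathrm{cone}(C)$. Let $m>\max\{2,k\}$, and suppose that $v_E\in\mathrm{cone}(M)$ for all $E\subsetneq[m]$. Then $v_{[m]}\in\mathrm{cone}(C)$ by convexity, and the polynomials vanish at $v_{[m]}$ by Lemma 13(i). So $m$ is not critical for $\mathrm{cone}(M)$, and by (i) it is not critical for $K_M$. □
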